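\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\Fr}{{\rm F}}

\begin{document}

\title{\Large\textbf{On the exact threshold and the optimality of higher-order spectral clustering with many communities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher-order spectral clustering replaces the adjacency matrix of a network by a matrix of motif counts. Whether this helps, and for which motifs, has mostly been studied by comparing upper bounds. Here the exact threshold of the method is determined for every motif that is abundant in the network, under a weighted stochastic block model with $n$ nodes and up to $n^{1-\epsilon}$ communities. The overlap of the leading eigenvectors with the communities is $(1-\theta_H^{-2})_++o(1)$, where $\theta_H$ is an explicit function of the motif $H$. When the number of communities grows, $\theta_H>1$ already gives consistent clustering. Two regimes follow. With $o(\sqrt n)$ communities, no abundant motif crosses the Kesten--Stigum threshold, and motifs help only by reducing the noise in the weights. With polynomially more than $\sqrt n$ communities, motifs beat edges by a power of $n$, even without weights. In that regime a suitable motif approaches, in the exponent, the conjectured limit of all polynomial-time algorithms.
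\end{abstract}

\section{Introduction}

Many networks consist of communities, that is, groups of nodes which are linked more densely among themselves than to the rest. Spectral clustering finds such groups from the leading eigenvectors of a matrix that represents the network. The usual matrix records edges. \citet{benson2016} and \citet{tsourakakis2017} proposed to fix a small graph, called a \emph{motif}, and to record instead how many copies of it contain each pair of nodes. The resulting \emph{higher-order spectral clustering} often works better on real data. It is natural to ask when it is really better, by how much, and which motif should be used.

\citet{guo2022} studied these questions for the triangle under a weighted stochastic block model (WSBM). They compared upper bounds on the misclustering rates, and found a gain for dense networks with weak weights. Like \citet{paul2018}, they found no gain in the unweighted block model. A comparison of upper bounds cannot show that one method works where the other does not. Moreover, their bound needs fewer than $n^{1/3}$ communities, and link probabilities of the same order within and between communities.

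In this paper, we determine the exact threshold for every abundant motif and for any number $K\le n^{1-\epsilon}$ of communities. Abundance means, roughly, that every part of the motif occurs at least polylogarithmically often at a typical node. We show that the motif adjacency matrix then behaves like a Wigner matrix plus a signal of rank $K-1$ and explicit strength $\theta_H$, although its entries are strongly dependent. Its leading eigenvectors are correlated with the communities if and only if $\theta_H>1$.

The formula for $\theta_H$ shows that the value of motifs depends above all on the number of communities. When $K=o(\sqrt n)$, a motif can average out noisy weights, but it never does better than the adjacency matrix with the weights discarded. When $K\gg\sqrt n$, the cycles of the motif carry a signal of their own. For example, take $n^{4/5}$ communities, an average degree of about $\sqrt n$, and no weights. The edge-based eigenvectors are then asymptotically orthogonal to the communities, even if every community is a clique. Triangles recover the communities once the within-community probability satisfies $p\gg n^{-1/20}$. For any $\eta>0$, a suitable motif does so once $p\ge n^{-1/10+\eta}$, and $n^{-1/10}$ is the conjectured limit for polynomial time. In general, the best exponent over all abundant motifs is exactly the conjectured computational one.

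Subsection \ref{related} discusses earlier work. Section \ref{framework} sets up the model and the algorithm, and Section \ref{theory} states the results. Section \ref{discussion} discusses their scope, and Section \ref{conclusion} concludes. All proofs are in the Supplementary Material.

\subsection{Related works}\label{related}

The closest analyses of the algorithm are those of \citet{paul2018} and \citet{guo2022}. They bound the deviation of the triangle matrix by an $\epsilon$-net argument and then apply the Davis--Kahan theorem. \citet{guo2022} also report experiments with wedges and four-node cliques, and leave open the theory for other motifs and a finer comparison with edges. \citet{underwood2020} develop motif matrices for weighted directed networks.

A separate line of work concerns computation with many communities. \citet{chin2025} showed that low-degree polynomials fail below the Kesten--Stigum (KS) threshold when $K\le n^{1/2-\epsilon}$. They also crossed that threshold in sparse networks with $K\ge n^{1/2+\epsilon}$, and proposed a new one. With between-community probability $q$, it is $p-q\approx q^{1-\log_nK}$ at the densities considered here, which is the log-density threshold of \citet{bhaskara2010}. \citet{cgv1} proved that low-degree polynomials fail below it. \citet{cgv1,cgv2} attained it by testing each pair of nodes with signed counts of specially built motifs. Thus polynomial-time recovery down to this threshold is known. \citet{cgv2} remark that the optimal algorithms appear fundamentally different from spectral methods. We show that ordinary higher-order spectral clustering reaches the same exponent, and we find its threshold, with the constant, for each motif.

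The overlap $(1-\theta^{-2})_+$ is familiar from spiked random matrices \citep{bbp2005,bgn2011}; see \citet{huang2018} for growing rank. Those results do not apply to motif matrices. The sources of our proof techniques are given in Section \ref{discussion}.

\section{Framework}\label{framework}

We first fix the notation. There are $n$ nodes in $K$ communities of size $m=n/K$. Node $i$ has label $g_i$, and $\Theta\in\{0,1\}^{n\times K}$ is the membership matrix. With $\bar{\mathbf 1}=n^{-1/2}(1,\dots,1)^\intercal$, define the projections
\[
\Gamma_0=\Theta\Theta^\intercal/m,\qquad P=I-\bar{\mathbf 1}\bar{\mathbf 1}^\intercal,\qquad \Pi=\Gamma_0-\bar{\mathbf 1}\bar{\mathbf 1}^\intercal .
\]
We write $\|\cdot\|_2$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. A graph $F$ has $v_F$ nodes, $e_F$ edges and $\aut(F)$ automorphisms. A single edge counts as 2-connected.

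In the WSBM, the weighted adjacency matrix has entries $W_{ij}=A_{ij}\omega_{ij}$, where all variables with $i<j$ are independent. The indicator $A_{ij}$ has mean $p$ if $g_i=g_j$ and mean $q$ otherwise. We put $\delta=p-q>0$. The weights $\omega_{ij}>0$ have a common law with mean $\alpha$ and variance $\gamma^2\alpha^2$, so $\gamma=0$ is the unweighted model. All parameters may depend on $n$. Throughout we assume, for a fixed $\epsilon\in(0,1/2]$, that
\begin{equation}
2\le K\le n^{1-\epsilon},\qquad q\le1-\epsilon,\qquad \gamma=O(1),\qquad \omega_{ij}\le\alpha\log^2n. \tag{2.1}
\end{equation}
Any fixed weight law with an exponential tail is covered by truncation.

A \emph{motif} is a fixed connected graph $H$ with $v$ nodes and $e\ge1$ edges. Its \emph{weighted motif adjacency matrix} has zero diagonal and
\begin{equation}
W^H_{ij}=\frac1{e\alpha}\sum_{H'\ni i,j}\Big(\prod_{f\in E(H')}A_f\Big)\sum_{f\in E(H')}\omega_f . \tag{2.2}
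\end{equation}
Here $H'$ runs over the copies of $H$ in the complete graph that contain the nodes $i$ and $j$. The factor $1/(e\alpha)$ does not affect the eigenvectors. Up to this factor, an edge gives $W$ and a triangle gives the matrix of \citet{guo2022}.

\begin{algorithm}[htb]
\caption{Higher-order spectral clustering with motif $H$}
\begin{algorithmic}[1]
\REQUIRE The matrix $W$, the motif $H$ and the number $K$.
\ENSURE A partition of the nodes into at most $K$ clusters.
\STATE Form $W^H$ as in (2.2).
\STATE Let $\hat U\in\mathbb R^{n\times K}$ hold orthonormal eigenvectors for its $K$ largest eigenvalues.
\STATE Solve the $k$-means problem with $K$ clusters on the rows of $\hat U$.
\end{algorithmic}
\end{algorithm}

Let $\hat P=\hat U\hat U^\intercal$. We assess step 2 by the \emph{overlap}
\[
\mathcal O_H=\tr(\hat P\Pi)/(K-1)\in[0,1],
\]
which is the normalized between-community sum of squares of the rows of $\hat U$. We assess the output by the \emph{misclustering rate}, the fraction of all nodes that are mislabelled under the best permutation of the labels.

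For a subgraph $F\subseteq H$, possibly with isolated nodes, let
\[
\Psi(F)=n^{v_F-1}q^{e_F},\qquad D=\Psi(H),\qquad \Phi=\min_{v_F\ge2}\Psi(F),\qquad \rho_H=\max_{v_F\ge2}\frac{e_F}{v_F-1}.
\]
Thus $\Psi(F)$ is the order of the expected number of copies of $F$ at a node when $p=q$. We call $H$ \emph{abundant} if
\begin{equation}
\Phi\ge(\log n)^{5(v+e)/\epsilon}. \tag{2.3}
\end{equation}
This asks that $q$ exceed $n^{-1/\rho_H}$ by a polylogarithmic factor. For triangles it allows $q$ close to $n^{-2/3}$, where most edges lie in no triangle.

We now define the signal and the noise. For $S\subseteq E(H)$, consider the graph $(V(H),S)$. Let $r(S)$ be $v$ minus its number of components, and let $s(S)$ be the number of ordered pairs of distinct nodes that lie in a common component. Put
\begin{equation}
w(S)=K^{-r(S)}(\delta/q)^{|S|},\qquad
\lambda_H=\frac D{\aut(H)}\sum_{S\ne\emptyset}s(S)w(S). \tag{2.4}
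\end{equation}
Next let $[F]$ run over the isomorphism classes of 2-connected subgraphs of $H$, and let $N_F$ be the number of copies of $F$ in $H$. Put
\begin{gather}
c_F=N_F^2\aut(F)\,v_F(v_F-1)(1-q)^{e_F-1}\Big(1-q+\frac{e_F\gamma^2}{e^2}\Big),\notag\\
\sigma_H^2=\frac{D^2}{\aut(H)^2}\sum_{[F]}\frac{c_F}{\Psi(F)},\qquad\qquad \theta_H=\frac{\lambda_H}{\sigma_H}. \tag{2.5}
\end{gather}
The next lemma identifies $\lambda_H$ as the population eigen-gap.

\begin{lemma}\label{pop}
Let $H$ be abundant. Let $h_1$ and $h_2$ be the means of the off-diagonal entries of $W^H$ within and between communities. Then
\[
\E W^H+h_1I=(1+o(1))\lambda_H\Gamma_0+nh_2\bar{\mathbf 1}\bar{\mathbf 1}^\intercal .
\]
Moreover $\sigma_H\asymp D/\sqrt\Phi$ and $nh_2/\sigma_H\to\infty$.
\end{lemma}

\section{Theoretical analysis}\label{theory}

We first analyze Algorithm 1 for a given motif, and then compare motifs with edges.

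\subsection{Higher-order spectral clustering}

\begin{theorem}\label{structure}
Let $H$ be abundant. There is a symmetric random matrix $Y$, whose law does not depend on $p$ or on the communities, such that
\begin{equation}
\big\|\sigma_H^{-1}P(W^H+h_1I)P-\theta_H\Pi-Y\big\|_2=o_p(1+\theta_H). \tag{3.1}
\end{equation}
In probability, $\|Y\|_2\to2$ and the empirical spectral distribution of $Y$ tends to the semicircle law on $[-2,2]$. Moreover,
\begin{equation}
\|W^H-\E W^H\|_2=O_p(\sigma_H)+o_p(\lambda_H). \tag{3.2}
\end{equation}
\end{theorem}

There is no restriction on $p/q$, which may be a power of $n$. This matters because the large gains of motifs occur only when $p\gg q$. The next theorem gives the exact threshold.

\begin{theorem}\label{threshold}
Let $H$ be abundant.
\begin{enumerate}
\item[(a)] The overlap satisfies
\begin{equation}
\mathcal O_H=(1-\theta_H^{-2})_++o_p(1). \tag{3.3}
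\end{equation}
\item[(b)] If $\theta_H\to\infty$, the misclustering rate of Algorithm 1 is $o_p(1)$. Any constant-factor approximation to $k$-means suffices in step 3.
\item[(c)] If $K\to\infty$ and $\theta_H\ge t_0$ for a constant $t_0>1$, the misclustering rate of Algorithm 1 is $o_p(1)$. This also holds if step 3 is replaced by a constant-factor approximation to $k$-means on the rows of the matrix $(\mathbf 1\{m\hat P_{ij}>c\})_{ij}$, for any fixed $0<c<1-t_0^{-2}$.
\end{enumerate}
\end{theorem}

Constant-factor approximations to $k$-means take polynomial time \citep{kanungo2004}, so both (b) and (c) give efficient procedures. In (c) the error vanishes even though the overlap may be small, because the noise in each row of $\hat U$ is spread over many dimensions.

\subsection{Comparison with edge-based spectral clustering}

For a single edge, (2.5) gives
\[
\theta_{\rm edge}=\theta_{\rm KS}\Big(\frac{1-q}{1-q+\gamma^2}\Big)^{1/2},\qquad\text{where}\quad \theta_{\rm KS}=\frac{m\delta}{\sqrt{nq(1-q)}} .
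\]
The KS threshold is $\theta_{\rm KS}=1$. We begin with few communities.

\begin{theorem}\label{few}
Suppose $K=o(\sqrt n)$ and $\theta_{\rm KS}=O(1)$. Every abundant motif satisfies
\begin{equation}
\theta_H=\theta_{\rm KS}\Big(\frac{1-q}{1-q+\gamma^2/e^2+R_H}\Big)^{1/2}+o(1),\quad
R_H=\frac{nq}{4e^2}\sum_{[F]:\,v_F\ge3}\frac{c_F}{\Psi(F)}. \tag{3.4}
\end{equation}
In particular, if $\theta_{\rm KS}\le1$, then $\mathcal O_H=o_p(1)$ for every abundant motif.
\end{theorem}

Here a motif divides the variance of the weights by $e^2$ and adds a noise $R_H\ge0$ of its own. It helps exactly when $R_H<(1-e^{-2})\gamma^2$. This agrees with the finding of \citet{guo2022} that triangles need a dense network and unequal weights.

With many communities the situation changes. Let
\begin{equation}
q=n^{-a+o(1)},\qquad \delta=n^{-b+o(1)},\qquad K=n^{\kappa+o(1)}, \tag{3.5}
\end{equation}
where $0<a<1$, $b\ge0$ and $0\le\kappa<1$. A larger $b$ means a weaker signal. Define
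\[
b(\rho)=\frac a2+\frac{1/2-\kappa}{\rho},\qquad b^*=\max\{b(1),\,b(1/a)\}.
\]
Then $b(1)$ is the KS exponent and $b(1/a)=a(1-\kappa)$. The second is the larger exactly when $\kappa>1/2$. The line $b=b^*$ is the conjectured limit of polynomial-time recovery described in Subsection \ref{related}.

\begin{theorem}\label{many}
Assume (3.5).
\begin{enumerate}
\item[(a)] Edge-based spectral clustering has misclustering rate $o_p(1)$ if $b<b(1)$, and overlap $o_p(1)$ if $b>b(1)$.
\item[(b)] For every $\eta>0$ there is an abundant motif, depending only on $a$ and $\eta$, for which $\theta_H\to\infty$ whenever $b\le a(1-\kappa)-\eta$. Its misclustering rate is then $o_p(1)$.
\item[(c)] An abundant motif has overlap $o_p(1)$ if $b>\max\{b(1),b(\rho_H)\}$. In particular, every abundant motif has overlap $o_p(1)$ if $b>b^*$.
\end{enumerate}
Hence higher-order spectral clustering with a suitable abundant motif is consistent for every $b<b^*$, and no abundant motif has a positive limiting overlap for $b>b^*$.
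\end{theorem}

Part (c) shows that trees, such as the wedge, never improve the exponent. It also shows that for $\kappa>1/2$ a nearly optimal motif must have $\rho_H$ close to $1/a$.

\begin{remark}
For triangles without weights, (2.5) reads
\[
\theta_\triangle=\frac{nmq^2\delta+3m^2q\delta^2+m^2\delta^3}{\sqrt{n^3q^5(1-q)+n^2q^3(1-q)^3}} .
\]
If $q\to0$ and $\theta_{\rm KS}=1$, this is asymptotic to $(K+nq)/\sqrt{n+(nq)^2}$. So at the KS threshold, triangles gain an unbounded factor exactly when $K$ is much larger than both $\sqrt n$ and the degree $nq$. Table \ref{tab} compares the thresholds in one range of densities.
\end{remark}

\begin{table}[htb]
\centering
\caption{Order of the threshold for $p-q$ when $\kappa>1/2$ and $1/2<a<2/3$. Here $\eta>0$ is arbitrarily small.}\label{tab}
\vspace{0.1cm}
\def\arraystretch{1.6}
\begin{tabular}{ccc}
\hline
\textbf{Edge}&\textbf{Triangle}&\textbf{Suitable motif}\\
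\hline
$\sqrt q\,(K/\sqrt n)$&$\sqrt q\,(K/\sqrt n)^{2/3}$&at most $\sqrt q\,(K/\sqrt n)^{a+\eta}$\\
\hline
\end{tabular}
\end{table}

\section{Discussions}\label{discussion}

\paragraph{Methodology.} With few communities, discarding uninformative weights is as good as any motif. With many communities, the motif should be about as dense as it can be while remaining abundant. This choice depends on the density of the network but not on $p$ or $K$. Forming $W^H$ by enumeration takes $O(n^v)$ time, and the motif that we construct for Theorem \ref{many}(b) grows as $\eta$ decreases.

\paragraph{Theory.} We let a random matrix act on random vectors of low degree, and split it into creation and annihilation operators. \citet{bandeira2026} develop this viewpoint for Gaussian matrix series. Lemma \ref{pattern} is a version of the norm bounds for graph matrices \citep{ahn2016,jones2021}, expressed through extension counts as in \citet{kim2000}. The role of the rarest subgraph in the variance of subgraph counts is classical \citep{janson2000}. Two further facts give the sharp result. First, only 2-connected pieces of the motif contribute to the noise, and creating them is almost an isometry (Lemma \ref{creation}). Second, the copies that use the extra within-community edges add signal but negligible noise, however large $p/q$ is (Lemma \ref{extension}).

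\paragraph{Extensions.} Our negative statements concern the overlap. They do not rule out that some further processing, such as an exhaustive search, extracts communities from eigenvectors of vanishing overlap. We do not treat rare motifs, weights with $\gamma\to\infty$, unequal communities or exact recovery. The results are asymptotic, and the power of the logarithm in (2.3) has not been optimized.

\section{Conclusion}\label{conclusion}

Under the balanced WSBM, one explicit number $\theta_H$ governs higher-order spectral clustering for every abundant motif. With fewer than $\sqrt n$ communities, motifs only reduce the noise in the weights. With more, they can beat edges by a power of $n$, and their best exponent is the one conjectured for all efficient algorithms. It would be interesting to know whether this persists under degree heterogeneity and in directed networks.

\newpage
\begin{center}
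{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

We drop the subscript $H$ from $\lambda$, $\sigma$ and $\theta$. Constants $C$ do not depend on $n$ and may change from line to line. For a set $F$ of edges, $V(F)$ is the set of their endpoints. The standard basis of $\mathbb R^n$ is $(\mathbf e_i)$.

\section*{A. Proof of main results}

\subsection*{Proof of Lemma \ref{pop}}

Suppose $F\subseteq H$ has at least three nodes and is not 2-connected. Then it is the union of two subgraphs $F',F''$ that have at least two nodes each and share exactly one node. Hence
\begin{equation}
\Psi(F)=\Psi(F')\Psi(F'')\ge\Phi^2. \tag{A.1}
\end{equation}
Two isolated nodes have $\Psi=n>nq$. So the minimum $\Phi$ is attained at a 2-connected subgraph. Since $c_F\asymp1$, we get $\sigma\asymp D/\sqrt\Phi$.

Expanding $\E A_{xy}=q+\delta\mathbf 1\{g_x=g_y\}$ in (2.2) gives
\[
\E W^H_{ij}=\frac1{\aut(H)}\sum_{S\subseteq E(H)}q^{e-|S|}\delta^{|S|}\sum_{u_1\ne u_2}N_{ij}(S,u_1,u_2).
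\]
Here $N_{ij}$ counts the injections $V(H)\to[n]$ that send $u_1,u_2$ to $i,j$ and send each component of $(V(H),S)$ into one community.

The term $S=\emptyset$ is the same for all pairs and has order $D/n$. Hence $nh_2/\sigma\ge\sqrt\Phi/C\to\infty$. Now let $S\ne\emptyset$. If $u_1,u_2$ lie in one component, then
\[
N_{ij}=\mathbf 1\{g_i=g_j\}\,n^{v-2}K^{1-r(S)}(1+O(1/m)).
\]
These terms contribute $(1+o(1))\lambda$ to $m(h_1-h_2)$. Otherwise $N_{ij}=n^{v-2}K^{-r(S)}(1+O(1/m))$ for all $i\ne j$, and the contribution is $O(Dw(S)/n)=o(\lambda)$. Finally, $\E W^H+h_1I=m(h_1-h_2)\Gamma_0+nh_2\bar{\mathbf 1}\bar{\mathbf 1}^\intercal$. \QEDA

\subsection*{Proof of Theorem \ref{structure}}

\textbf{Step 1: Separating the background.} Write $A_{xy}=A^0_{xy}+A^1_{xy}$, where $A^0_{xy}$ and $A^1_{xy}$ are indicators of disjoint events with probabilities $q$ and $\delta\mathbf 1\{g_x=g_y\}$. They are independent of the weights, and the triples $(A^0_{xy},A^1_{xy},\omega_{xy})$ are independent over the pairs $xy$. Expanding (2.2) gives
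\begin{equation}
W^H=\frac1{e\aut(H)}\sum_{S,\,f_*,\,u_1\ne u_2}Z,\qquad
Z=\sum_\phi\prod_{f\in E(H)}\eta_f(\phi f)\;\mathbf e_{\phi u_2}\mathbf e_{\phi u_1}^\intercal . \tag{A.2}
\end{equation}
Here $S\subseteq E(H)$, $f_*\in E(H)$, $u_1,u_2\in V(H)$, and $\phi$ runs over the injections $V(H)\to[n]$. The variable $\eta_f(xy)$ is $A^1_{xy}$ if $f\in S$ and $A^0_{xy}$ otherwise, multiplied by $\omega_{xy}/\alpha$ if $f=f_*$.

Let $W^0$ collect the terms with $S=\emptyset$, and let $W^1=W^H-W^0$. Thus $W^0$ is the motif matrix of a weighted Erd\H os--R\'enyi graph. We take
\[
Y=P(W^0-\E W^0)P/\sigma .
\]

\medskip\noindent
\textbf{Step 2: Passing to operators.} Let $\mathcal H$ be the Hilbert space of $\mathbb R^n$-valued square-integrable functions of the triples, with $\langle y,x\rangle=\E y^\intercal x$. Norms without a subscript are $L^2$ norms. Every $x\in\mathcal H$ has an orthogonal Hoeffding decomposition
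\[
x=\sum_{L,i}x_{L,i}\,\mathbf e_i .
\]
Here $L$ is a set of pairs, and $x_{L,i}$ depends only on the triples in $L$ and has mean zero in each of them. Let $\mathcal H_d$ be the subspace where only $|L|\le d$ occurs. For an operator $M$, put
\[
\|M\|_{(d)}=\sup\{|\langle y,Mx\rangle|:\ x,y\in\mathcal H_d,\ \|x\|=\|y\|=1\}.
\]

Random matrices act on $\mathcal H$ by multiplication. Let $M$ be $Y$ or $W^1-\E W^1$. Then $M$ is symmetric and maps $\mathcal H_d$ into $\mathcal H_{d+e}$. With $k=\lceil\log^2n\rceil$ and $d_n=ek$, it follows that
\[
\E\tr M^{2k}=\sum_i\|M^k\mathbf e_i\|^2\le n\|M\|_{(d_n)}^{2k}.
\]
By Markov's inequality, with probability tending to one,
\begin{equation}
\|M\|_2\le\big(1+(\log n)^{-1/2}\big)\|M\|_{(d_n)}. \tag{A.3}
\end{equation}

Fix one matrix $Z$ in (A.2). For $F\subseteq E(H)$, let $F^c=E(H)\setminus F$ and
\[
\pi_\phi(F)=\prod_{f\in F}\E\eta_f(\phi f),\qquad \xi_\phi(F)=\prod_{f\in F}\big(\eta_f(\phi f)-\E\eta_f(\phi f)\big).
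\]
Then
\begin{equation}
\langle y,(Z-\E Z)x\rangle=\sum_{F\ne\emptyset}\ \sum_{\phi,L_1,L_2}\pi_\phi(F^c)\,\E\big[\xi_\phi(F)\,x_{L_1,\phi u_1}\,y_{L_2,\phi u_2}\big]. \tag{A.4}
\end{equation}
A term vanishes if some pair lies in exactly one of $\phi F$, $L_1$ and $L_2$. To each remaining term we attach its \emph{pattern} $(I_1,F_1,I_2,F_2)$, given by
\[
F_k=\{f\in F:\phi f\in L_k\},\qquad I_k=\{u_k\}\cup\{u\in V(F)\cup\{u_1,u_2\}:\phi u\in V(L_k)\}.
\]
Each $(I_k,F_k)$ is a subgraph of $H$, and $F=F_1\cup F_2$. In particular, $I_1$ or $I_2$ has at least two nodes. The number of patterns is bounded. For a subgraph $(I,F)$ of $H$, define the extension count
\[
\ext(I,F)=\max_\psi\sum_{\phi:\ \phi|_I=\psi}\pi_\phi(F^c).
\]

\begin{lemma}[Pattern bound]\label{pattern}
For $d\ge1$ and unit $x,y\in\mathcal H_d$, the terms of (A.4) with a given pattern have total absolute value at most
\[
C(2d)^v(\log n)^{2|F_1\cap F_2|}\sqrt{\ext(I_1,F_1)\ext(I_2,F_2)} .
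\]
\end{lemma}

\begin{lemma}[Extension counts]\label{extension}
If $S=\emptyset$, then $\ext(I,F)\le D/\Psi(I,F)$. If $S\ne\emptyset$, then $\ext(I,F)\le C\lambda$ for $|I|=1$, and $\ext(I,F)\le C(\lambda+\sigma)\Phi^{-\epsilon}$ for $|I|\ge2$.
\end{lemma}

\noindent
\textbf{Step 3: The planted part.} Put $\ell=(\log n)^{2(v+e)}$. By (2.3), $\ell\,\Phi^{-\epsilon/2}\to0$. The two lemmas give $\|W^1-\E W^1\|_{(d_n)}\le C\ell(\lambda+\sigma)\Phi^{-\epsilon/2}$. Hence, by (A.3),
\begin{equation}
\|W^1-\E W^1\|_2=o_p(\lambda+\sigma). \tag{A.5}
\end{equation}
Together with Lemma \ref{pop}, this proves (3.1).

\medskip\noindent
\textbf{Step 4: The background.} For a 2-connected subgraph $G$ of the complete graph on $[n]$, let $t_G$ be the number of copies of $H$ that contain it. Put
\[
\zeta_G=t_Gq^{e-e_G}\Big[\prod_{f\in G}(A^0_f-q)+\frac1e\sum_{f\in G}A^0_f\Big(\frac{\omega_f}\alpha-1\Big)\prod_{f'\in G\setminus f}(A^0_{f'}-q)\Big].
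\]
Define the \emph{creation operator} by
\begin{equation}
\mathcal Cx=\sum_{L,i}\ \sum_{\substack{G:\ i\in V(G)\\ V(G)\cap V(L)\subseteq\{i\}}}\zeta_G\,x_{L,i}\sum_{j\in V(G)\setminus\{i\}}\mathbf e_j . \tag{A.6}
\end{equation}
It raises $|L|$ by at least $1$ and at most $e$. So its adjoint $\mathcal C^*$ preserves $\mathcal H_d$ and vanishes on $\mathcal H_0$. Let $E_J$ denote the projection onto the coordinates in $J\subseteq[n]$.

\begin{lemma}[Creation operator]\label{creation}
Uniformly in $d\le d_n$ and $x\in\mathcal H_d$:
\begin{enumerate}
\item[(a)] $\|P(W^0-\E W^0-\mathcal C-\mathcal C^*)P\|_{(d)}=o(\sigma)$;
\item[(b)] $\|\mathcal Cx\|=(1+o(1))\sigma\|x\|$ if $x=Px$;
\item[(c)] $\|\Gamma_0\mathcal Cx\|=o(1)\|\mathcal Cx\|$;
\item[(d)] $\|E_J\mathcal Cx\|^2\le C\sigma^2(|J|/n)\|x\|^2$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) give $\|Y\|_{(d_n)}\le2+o(1)$. So $\|Y\|_2\le2+o_p(1)$ by (A.3).

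Let $U_0=1$, $U_1(y)=y$ and $U_{k+1}(y)=yU_k(y)-U_{k-1}(y)$. These are the orthonormal polynomials of the semicircle law. Put $Y_k=U_k(Y)P$.

\begin{lemma}[Delocalization]\label{deloc}
For each fixed $k\ge1$, $\|\Pi Y_k\Pi\|_\Fr=o_p(\sqrt K)$ and $\sum_{i,j}(Y_k)_{ij}^4=o_p(n)$.
\end{lemma}

Since $(n^{-1}\tr Y_k)^4\le n^{-1}\sum_i(Y_k)_{ii}^4$, we get $n^{-1}\tr U_k(Y)\to0$ in probability for every $k\ge1$. This is the semicircle law, and it implies $\|Y\|_2\ge2-o_p(1)$.

It remains to prove (3.2). With $N=W^0-\E W^0$, we have $\|N\|_2\le\sigma\|Y\|_2+2\|N\bar{\mathbf 1}\|_2$. Apply (A.4) with $x=\bar{\mathbf 1}\in\mathcal H_0$ and $y\in\mathcal H_e$. Only patterns with $I_1=\{u_1\}$ and $F_1=\emptyset$ occur. Lemmas \ref{pattern} and \ref{extension}, with $d=e$, then give $\|N\bar{\mathbf 1}\|\le CD/\sqrt\Phi\le C\sigma$. Now (3.2) follows from (A.5). \QEDA

\subsection*{Proof of Theorem \ref{threshold}}

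By passing to subsequences, we may assume that $\theta\to t\in[0,\infty]$. If $t=\infty$, then Lemma \ref{pop}, (3.2) and the Davis--Kahan theorem give $\|\hat P-\Gamma_0\|_2=o_p(1)$. Hence
\begin{equation}
\|\hat P-\Gamma_0\|_\Fr=o_p(\sqrt K), \tag{A.7}
\end{equation}
which proves (a) in this case. In Steps 1--3, $t$ is finite.

\medskip\noindent
\textbf{Step 1: Removing the top eigenvector.} Let $M=(W^H+h_1I)/\sigma$ and $\Lambda=nh_2/\sigma\to\infty$. By Lemma \ref{pop} and (3.2), $\|M-\Lambda\bar{\mathbf 1}\bar{\mathbf 1}^\intercal\|_2=O_p(1)$. So the top eigenpair $(\hat\lambda,\hat u)$ of $M$ satisfies $\hat\lambda=\Lambda+O_p(1)$ and $\|P\hat u\|_2=O_p(1/\Lambda)$. The matrix $M'=M-\hat\lambda\hat u\hat u^\intercal$ has norm $O_p(1)$ and annihilates $\hat u$. Therefore, in spectral norm,
\begin{equation}
M'=PM'P+o_p(1)=PMP+o_p(1)=Y+t\Pi+o_p(1). \tag{A.8}
\end{equation}
Since $K=o(n)$, the semicircle law shows that the $K-1$ largest eigenvalues of $M'$ are at least $2-o_p(1)$. Let $Q$ project onto their eigenvectors. Then $\hat P=\hat u\hat u^\intercal+Q$ with probability tending to one, and $\mathcal O_H=\tr(Q\Pi)/(K-1)+o_p(1)$.

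\medskip\noindent
\textbf{Step 2: Above the threshold.} Let $t>1$. Put $z=t+1/t$, $\beta=\sqrt{1-t^{-2}}$ and
\[
g(y)=\frac{\beta t}{z-y}=\beta\sum_{k\ge0}t^{-k}U_k(y),\qquad X=g(Y)\Pi .
\]
The series converges uniformly near $[-2,2]$. Under the semicircle law, $g$ has mean $\beta$ and $g^2$ has mean $1$. Lemma \ref{deloc}, polynomial approximation and $\|Y\|_2\to2$ therefore give
\[
\|\Pi X-\beta\Pi\|_\Fr=o_p(\sqrt K),\qquad \|X^\intercal X-\Pi\|_\Fr=o_p(\sqrt K).
\]
Since $(Y+t\Pi-zI)X=t(\Pi X-\beta\Pi)$, we have $\|(M'-zI)X\|_\Fr=o_p(\sqrt K)$.

The projection $\Pi$ has rank $K-1$, so the $K$th largest eigenvalue of $M'$ is at most $2+o_p(1)$. As $z>2$, it follows that $\|(I-Q)X\|_\Fr=o_p(\sqrt K)$. Thus
\begin{equation}
\|Q-XX^\intercal\|_\Fr^2=(K-1)-2\|QX\|_\Fr^2+\|X^\intercal X\|_\Fr^2=o_p(K). \tag{A.9}
\end{equation}
Hence $\tr(Q\Pi)=\|\Pi X\|_\Fr^2+o_p(K)=\beta^2(K-1)+o_p(K)$, which is (3.3). The matrix $Q-XX^\intercal$ has rank at most $2K$, so (A.9) also gives
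\begin{equation}
\tr(QM')=\tr(X^\intercal M'X)+o_p(K)=(t+1/t)(K-1)+o_p(K). \tag{A.10}
\end{equation}
This step used no property of $M'$ other than (A.8).

\medskip\noindent
\textbf{Step 3: Below the threshold.} Let $t\le1<t'$. By (A.10) applied to $Y+t'\Pi$, the $K-1$ largest eigenvalues of that matrix sum to $(t'+1/t')(K-1)+o_p(K)$. By Ky Fan's principle, this sum is at least
\[
\tr\big(Q(Y+t'\Pi)\big)\ge2(K-1)+(t'-1)\tr(Q\Pi)-o_p(K).
\]
Thus $\mathcal O_H\le(t'-1)/t'+o_p(1)$. Letting $t'\downarrow1$ completes the proof of (a).

\medskip\noindent
\textbf{Step 4: Rounding.} Identify a partition into at most $K$ clusters with the projection $\Gamma$ that averages over each cluster. Its $k$-means cost on the rows of a matrix $B$ is $\|(I-\Gamma)B\|_\Fr^2$. The costs for $\hat U$ and for $\hat P$ both equal $K-\tr(\Gamma\hat P)$.

We claim that the misclustering rate tends to zero whenever
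\begin{equation}
\tr(\Gamma\Gamma_0)\ge K-o(K). \tag{A.11}
\end{equation}
Let $n_{kl}$ be the number of nodes in cluster $k$ and community $l$. Then
\[
\tr(\Gamma\Gamma_0)=\sum_k\frac{\sum_ln_{kl}^2}{m\sum_ln_{kl}}\le\sum_k\frac{\max_ln_{kl}}m .
\]
The last sum has at most $K$ terms, each at most $1$. Under (A.11), all but $o(K)$ of them exceed $1/2$. The communities attaining these maxima are distinct, and matching them labels $n-o(n)$ nodes correctly. This proves the claim.

Suppose $\|B-\Gamma_0\|_\Fr=o(\sqrt K)$. Then $\Gamma_0$ has cost $o(K)$ on $B$, and so does any constant-factor solution $\Gamma$. Hence $K-\tr(\Gamma\Gamma_0)=\|(I-\Gamma)\Gamma_0\|_\Fr^2=o(K)$, which is (A.11). By (A.7), this proves (b).

For (c), we use the norm
\[
\|B\|_\star=\inf\{m\|R\|_\infty+K^{-1/2}\|R'\|_\Fr:\ B=R+R'\}.
\]

\begin{lemma}[Spread of the noise]\label{spread}
If $K\to\infty$, then $\|Y_k\Pi Y_l\|_\star=o_p(1)$ for each fixed $(k,l)\ne(0,0)$.
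\end{lemma}

For finite $t$, we have $XX^\intercal=\beta^2\sum_{k,l}t^{-k-l}Y_k\Pi Y_l$ and $\|Y_k\Pi Y_l\|_\star\le\|Y_k\|_2\|Y_l\|_2$. With probability tending to one $\|Y\|_2\le t^{1/2}+t^{-1/2}$, and then $\|Y_k\|_2\le(k+1)t^{k/2}$ for all $k$. So the series is dominated by a summable one. Lemma \ref{spread} and (A.9) now give
\begin{equation}
\|\hat P-\beta^2\Gamma_0\|_\star=o_p(1), \tag{A.12}
\end{equation}
because rank-one projections have $\star$-norm at most $K^{-1/2}$. For $t=\infty$, (A.12) holds with $\beta=1$ by (A.7).

The entries of any $\Gamma$ are nonnegative and sum to $n$, and $\|\Gamma\|_\Fr\le\sqrt K$. Hence $|\tr(\Gamma B)|\le K\|B\|_\star$. So $\tr(\Gamma\hat P)=\beta^2\tr(\Gamma\Gamma_0)+o_p(K)$ uniformly in $\Gamma$. Comparing with $\Gamma_0$, we see that the $k$-means optimum satisfies (A.11).

Finally, let $B_{ij}=m^{-1}\mathbf 1\{m\hat P_{ij}>c\}$, and write $\hat P-\beta^2\Gamma_0=R+R'$ according to (A.12). With probability tending to one, $B$ differs from $\Gamma_0$ only where $m|R'_{ij}|\ge\frac12\min\{c,\beta^2-c\}$. Thus $\|B-\Gamma_0\|_\Fr\le C\|R'\|_\Fr=o_p(\sqrt K)$, and the argument for (b) applies. \QEDA

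\subsection*{Proof of Theorem \ref{few}}

For $S\ne\emptyset$, let $\Psi_S=n^{r(S)}q^{|S|}$. This is the product of $\Psi$ over the nontrivial components of $S$, so $\Psi_S\ge\Phi$. We can write
\begin{equation}
w(S)=\frac{\tau_S}{\sqrt{\Psi_S}},\qquad \tau_S=\Big(\frac K{\sqrt n}\Big)^{|S|-r(S)}\Big(\frac{m\delta}{\sqrt{nq}}\Big)^{|S|}. \tag{A.13}
\end{equation}
By Lemma \ref{pop}, the contribution of $S$ to $\theta$ has order $\sqrt\Phi\,w(S)=\tau_S\sqrt{\Phi/\Psi_S}$.

If $S$ contains a cycle, then $|S|>r(S)$ and $\tau_S\to0$. If $S$ is a forest with at least two edges, then $\tau_S=O(1)$ and $\Psi_S\ge(nq)^2\ge\Phi^2$. In both cases the contribution is $o(1)$. The single edges contribute $2e\delta/(Kq)$ to the sum in (2.4). The class of the edge contributes $4e^2(1-q+\gamma^2/e^2)/(nq)$ to the sum in (2.5). This gives (3.4), and the last claim follows from (3.3). \QEDA

\subsection*{Proof of Theorem \ref{many}}

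(a) The edge is abundant and $\theta_{\rm edge}=n^{b(1)-b+o(1)}$. Apply Theorem \ref{threshold}.

(b) There are graphs of arbitrarily large girth and average degree \citep{erdos1959}. Take a graph $G$ with girth above $1+1/\eta$ and $\rho_G\ge1/a$, and delete its edges one at a time. While $\rho_G>1$, a subgraph attaining $\rho_G$ contains a cycle, so it has more than $1+1/\eta$ nodes. Each such deletion therefore lowers $\rho_G$ by less than $\eta$. Stop when $\rho_G<1/a$ for the first time, and let $H$ be a subgraph attaining $\rho_G$. Then $H$ is connected and
\[
\rho_H=\frac e{v-1}\in\Big(\frac1a-\eta,\ \frac1a\Big).
\]
Since $\rho_H<1/a$, $\Phi$ is at least a positive power of $n$, so $H$ is abundant. The term $S=E(H)$ gives
\[
\theta\ge w(E(H))/C=n^{(v-1)\{\rho_H(a-b)-\kappa\}+o(1)} .
\]
If $b\le a(1-\kappa)-\eta$, then $a\kappa+\eta\le a-b\le a$. Hence $\rho_H(a-b)-\kappa\ge\eta/a-\eta a>0$, and $\theta\to\infty$. Apply Theorem \ref{threshold}(b).

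(c) By (A.13), $\theta\le C\max_S\tau_S$. With $\rho=|S|/r(S)\in[1,\rho_H]$, we have $\tau_S=n^{|S|(b(\rho)-b)+o(1)}$. The function $b(\cdot)$ is monotone, so $\theta\to0$ if $b>\max\{b(1),b(\rho_H)\}$. Abundance forces $\rho_H\le1/a$, so this maximum is at most $b^*$. Apply (3.3). \QEDA

\section*{B. Proof of auxiliary Lemmas}

\subsection*{Proof of Lemma \ref{pattern}}

Each factor of $\xi_\phi(F)$ is bounded by $\log^2n$ and has second moment at most $(1+\gamma^2)\E\eta_f(\phi f)$. Bound the factors in $F_1\cap F_2$ by $\log^2n$. The product $\xi_\phi(F_2\setminus F_1)$ is independent of $x_{L_1,\phi u_1}$, and $\xi_\phi(F_1\setminus F_2)$ is independent of $y_{L_2,\phi u_2}$. Also $\pi_\phi(F^c)\pi_\phi(F_2\setminus F_1)=\pi_\phi(F_1^c)$, and likewise with the indices exchanged. By the Cauchy--Schwarz inequality, a term of (A.4) is therefore at most
\[
C(\log n)^{2|F_1\cap F_2|}\cdot\sqrt{\pi_\phi(F_1^c)}\,\|x_{L_1,\phi u_1}\|\cdot\sqrt{\pi_\phi(F_2^c)}\,\|y_{L_2,\phi u_2}\|
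\]
in absolute value.

Within a pattern, $L_2=(L_1\setminus\phi F_1)\cup\phi F_2$, so a term is determined by $(\phi,L_1)$. Given $L_1$ and $\phi u_1$, there are at most $(2d)^v$ choices for $\phi|_{I_1}$, since its other values lie in $V(L_1)$. Summing over the terms of the pattern,
\[
\sum\pi_\phi(F_1^c)\|x_{L_1,\phi u_1}\|^2\le(2d)^v\ext(I_1,F_1)\|x\|^2 .
\]
The same holds for $y$. A second use of the Cauchy--Schwarz inequality finishes the proof. \QEDA

\subsection*{Proof of Lemma \ref{extension}}

If $S=\emptyset$, there are at most $n^{v-|I|}$ extensions, each of weight $q^{e-|F|}$. This is the first claim.

Let $S\ne\emptyset$. Let $E(I)$ be the set of all edges of $H$ inside $I$, and put $\Psi_I=\Psi(I,E(I))$. The factors of $\pi_\phi$ are at most $1$, so it suffices to treat $F=E(I)$. Let $S'=S\setminus E(I)$. Contract $I$ to a point, and let $r'$ be the number of edges in a spanning forest of $S'$ in the contracted graph. Place the nodes outside $I$ along this forest. The edges of $S'$ must fall inside communities, so $r'$ of the nodes have at most $m$ choices each. Hence
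\begin{equation}
\ext(I,F)\le\frac D{\Psi_I}\,K^{-r'}(\delta/q)^{|S'|}. \tag{B.1}
\end{equation}
For $|I|=1$, the right side is $Dw(S)\le C\lambda$.

Now let $|I|\ge2$, and put $\mu=\log_nm\in[\epsilon,1)$. There are two cases.

\emph{Case 1: $\delta\ge q^\mu$.} Let $S''=S\cup E(I)$. Then $|S''|=|S'|+|E(I)|$ and $r(S'')\le r'+|I|-1$. So (B.1) gives
\[
\ext(I,F)\le\frac{Dw(S'')}{\Psi_I}K^{|I|-1}\Big(\frac q\delta\Big)^{|E(I)|}
=\frac{Dw(S'')}{m^{|I|-1}\delta^{|E(I)|}}\le\frac{C\lambda}{\Psi_I^{\mu}}\le C\lambda\Phi^{-\epsilon}.
\]

\emph{Case 2: $\delta<q^\mu$.} Since $K=n^{1-\mu}$, we have $K^{-r'}(\delta/q)^{|S'|}\le(n^{r'}q^{|S'|})^{-(1-\mu)}$. Consider the graph $(V(H),S'\cup E(I))$. Merge its components that meet $I$ into one piece, and let every other component be a piece of its own. Then $\Psi_In^{r'}q^{|S'|}$ is the product of $\Psi$ over the pieces. The merged piece contributes at least $\Phi$ and every other piece at least $1$. Therefore
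\[
\ext(I,F)\le D\,\Psi_I^{-\mu}\big(\Psi_In^{r'}q^{|S'|}\big)^{-(1-\mu)}\le\frac D\Phi\le C\sigma\Phi^{-1/2}.
\]
As $\epsilon\le1/2$, the lemma follows. \QEDA

\subsection*{Proof of Lemma \ref{creation}}

(a) Take unit $x,y\in\mathcal H_d$ with $x=Px$ and $y=Py$, and consider (A.4) with $S=\emptyset$. By Lemmas \ref{pattern} and \ref{extension}, a pattern contributes at most
\[
C\ell D\big/\sqrt{\Psi(I_1,F_1)\Psi(I_2,F_2)} .
\]
If $|I_1|,|I_2|\ge2$, this is at most $C\ell D/\Phi=o(\sigma)$.

Suppose $I_1=\{u_1\}$. Then $F_1=\emptyset$ and $F_2=F$. If $(I_2,F)$ is not 2-connected, (A.1) gives the same bound. Otherwise $F$ is 2-connected and $u_2\in I_2=V(F)$. Two cases remain.

\emph{Case 1: $u_1\notin V(F)$.} Write $L=L_1$ and $\psi=\phi|_{V(F)}$. The pattern requires exactly that the image of $\psi$ avoid $V(L)$, that $L_2=L\cup\psi F$, and that $\phi u_1\notin V(L_2)$. Given $\psi$ and $\phi u_1$, the number of choices for $\phi$ is a fixed number $\nu\le n^{v-v_F-1}$. So the contribution is
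\[
\nu q^{e-e_F}\sum_{L,\psi}\E\Big[\xi_\psi(F)\,y_{L_2,\psi u_2}\sum_{i\notin V(L_2)}x_{L,i}\Big].
\]
Since $x=Px$, we have $\sum_ix_{L,i}=0$. The inner sum thus equals $-\sum_{i\in V(L_2)}x_{L,i}$. Its norm is at most $\sqrt{2d}\,\|x_L\|$, where $\|x_L\|^2=\sum_i\|x_{L,i}\|^2$, and it is independent of $\xi_\psi(F)$. Moreover $\sum_{L,\psi}\|x_L\|^2\le n^{v_F}$ and $\sum_{L,\psi}\|y_{L_2,\psi u_2}\|^2\le(2d)^v$. By the Cauchy--Schwarz inequality, the contribution is at most
\[
C\ell\,n^{v-v_F/2-1}q^{e-e_F/2}=C\ell D/\sqrt{n\Psi(F)}=o(\sigma).
\]

\emph{Case 2: $u_1\in V(F)$.} Put $G=\phi F$, $i=\phi u_1$ and $j=\phi u_2$. The pattern requires exactly that $V(G)\cap V(L_1)\subseteq\{i\}$ and $L_2=L_1\cup G$. Each $(G,i,j)$ arises from $t_G\aut(H)$ choices of $(F,\phi,u_1,u_2)$. For each choice, the average of $\xi_\phi(F)$ over $f_*\in E(H)$ is the bracket in the definition of $\zeta_G$. So, summed as in (A.2), these terms equal $\langle y,\mathcal Cx\rangle$.

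The patterns with $I_2=\{u_2\}$ are symmetric, and give $\langle\mathcal Cy,x\rangle+o(\sigma)$. This proves (a).

\medskip
(b) Put $\kappa_G=\E\zeta_G^2$. The terms in the bracket of $\zeta_G$ are orthogonal, so
\[
\kappa_G=t_G^2\,q^{2e-e_G}(1-q)^{e_G-1}(1-q+e_G\gamma^2/e^2).
\]
A node lies in $(1+o(1))v_Fn^{v_F-1}/\aut(F)$ copies $G$ of $F$. By double counting, each has $t_G=(1+o(1))N_Fn^{v-v_F}\aut(F)/\aut(H)$. Hence, for $i\ne j$,
\begin{equation}
(n-1)\sum_{G\ni i,j}\kappa_G=\sum_{G\ni i}(v_G-1)\kappa_G=(1+o(1))\sigma^2. \tag{B.2}
\end{equation}

In (A.6), the term $\zeta_Gx_{L,i}\mathbf e_j$ belongs to the Hoeffding component $(L\cup G,j)$. The graph $G$ is 2-connected, shares at most one node with $L$, and contains $j\notin V(L)$. So $G$ is the unique maximal 2-connected subgraph of $L\cup G$ that contains $j$. In other words, $(L\cup G,j)$ determines $(L,G)$. By orthogonality and independence,
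\begin{equation}
\|E_J\mathcal Cx\|^2=\sum_{L,G}\kappa_G\sum_{j\in J\cap V(G)}\Big\|\sum_ix_{L,i}\Big\|^2, \tag{B.3}
\end{equation}
where $i$ runs over the nodes of $V(G)\setminus\{j\}$ such that $V(G)\cap V(L)\subseteq\{i\}$.

Take $J=[n]$ and expand the square. The coefficient of $\|x_{L,i}\|^2$ is the sum of $(v_G-1)\kappa_G$ over the $G\ni i$ that avoid $V(L)\setminus\{i\}$. By (B.2) and $|V(L)|\le2d=o(n)$, it is $(1+o(1))\sigma^2$. Cross terms occur only for distinct $i,i'\notin V(L)$. By symmetry they have a common coefficient for each $L$, which is $O(\sigma^2/n)$ by (B.2). When $x=Px$,
\[
\sum_{i\ne i'\notin V(L)}\E x_{L,i}x_{L,i'}=\Big\|\sum_{i\in V(L)}x_{L,i}\Big\|^2-\sum_{i\notin V(L)}\|x_{L,i}\|^2=O(d+1)\|x_L\|^2 .
\]
So the cross terms total $o(\sigma^2)\|x\|^2$. This proves (b).

\medskip
(c) The component of $\mathcal Cx$ with index set $L'$ is supported on the coordinates in $V(L')$, of which there are at most $2d+v$. By the Cauchy--Schwarz inequality, $\|\Gamma_0\mathcal Cx\|^2\le m^{-1}(2d+v)\|\mathcal Cx\|^2$. Now use $m\ge n^\epsilon$.

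\medskip
(d) By (B.3), $\|E_J\mathcal Cx\|^2\le v\sum_{L,i}\|x_{L,i}\|^2\sum_{j\in J\setminus\{i\}}\sum_{G\ni i,j}\kappa_G$. Apply (B.2). \QEDA

\subsection*{Proof of Lemma \ref{deloc}}

Let $T=P\mathcal CP/\sigma$. Write $M\approx M'$ if, for each fixed $d$, $\|(M-M')x\|=o(1)\|x\|$ uniformly on $\mathcal H_d$. All operators below raise the degree by a bounded amount, so it is enough to check this in the norms $\|\cdot\|_{(d)}$. Since $I-P\preceq\Gamma_0$, Lemma \ref{creation} gives
\[
T\approx\mathcal CP/\sigma,\qquad Y\approx T+T^*,\qquad T^*T\approx P,\qquad \Gamma_0T\approx0 .
\]
The recursion for $U_k$ and induction then give, for $k\ge1$,
\begin{equation}
Y_k\approx\sum_{l=0}^kT^l(T^*)^{k-l}. \tag{B.4}
\end{equation}
As $T^*$ vanishes on $\mathcal H_0$, we have $\|Y_ku-T^ku\|=o(1)$ uniformly over deterministic unit vectors $u$. Hence $\|\Pi Y_ku\|=o(1)$. Summing over an orthonormal basis of the range of $\Pi$ gives $\E\|\Pi Y_k\Pi\|_\Fr^2=o(K)$.

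For the second claim, fix $s$ and split $[n]$ into $s$ sets $J$ of size at most $2n/s$. The variable $\sum_{j\in J}(Y_k)_{ij}^2$ is the $i$th coordinate of $Y_kE_JY_k\mathbf e_i$. By (B.4), this vector is within $o(1)$ in $\mathcal H$ of
\[
\sum_{l=0}^kT^l(T^*)^{k-l}E_JT^k\mathbf e_i .
\]
For $l\ge1$, the $i$th coordinate of the summand has norm $o(1)$, by Lemma \ref{creation}(d) for the set $\{i\}$. The summand with $l=0$ contains the factor $(E_JT)^*(E_JT)$. By the same lemma, its norm is at most $C/s+o(1)$. Therefore, uniformly in $i$,
\[
\E\sum_j(Y_k)_{ij}^4\le\sum_J\E\Big(\sum_{j\in J}(Y_k)_{ij}^2\Big)^2\le\frac Cs+o(1).
\]
Since $s$ is arbitrary, the claim follows. \QEDA

\subsection*{Proof of Lemma \ref{spread}}

By transposition we may assume $k\ge1$. The law of $Y$ and the norm $\|\cdot\|_\star$ are invariant under relabelling the nodes. So we may take the balanced labelling $g$ to be uniformly random and independent of $Y$. We condition on $Y$, on the event $\|Y\|_2\le3$.

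Generate $g$ as follows. Draw independent uniform labels $g'_i$, with membership matrix $\Theta'$, and choose $g$ uniformly among the balanced labellings closest to $g'$. The expected number of changed labels is at most $K\sqrt m=o(n)$. With probability tending to one, every class of $g'$ has at most $2m$ nodes. Hence $\|\Theta\Theta^\intercal-\Theta'\Theta'^\intercal\|_\Fr^2=o_p(nm)$.

Put $\chi_{st}=\mathbf 1\{g'_s=g'_t\}-1/K$. Since $Y_k\bar{\mathbf 1}=0$,
\[
mY_k\Pi Y_l=Y_k(\Theta\Theta^\intercal-\Theta'\Theta'^\intercal)Y_l+(1-1/K)Y_kY_l+B,
\]
where $B_{ij}=\sum_{s\ne t}(Y_k)_{is}(Y_l)_{jt}\chi_{st}$. The first two matrices on the right have squared Frobenius norm $o_p(nm)$.

Fix $i,j$, and let $x$ and $y$ be row $i$ of $Y_k$ and row $j$ of $Y_l$. Both have bounded Euclidean norm. Each term in the expansion of $\E B_{ij}^4$ corresponds to a multigraph with four edges. The term vanishes if some node has degree one, because $\E[\chi_{st}\mid g'_t]=0$. Otherwise, keep a spanning forest, with $r$ edges say, and bound the other factors $|\chi_{st}|$ by $1$. This gives $\E\prod|\chi_{st}|\le(2/K)^r$.

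The terms with $r=1$ total at most $(2/K)\sum_{s<t}(x_sy_t+x_ty_s)^4\le CK^{-1}\sum_sx_s^4$. For each other shape of multigraph, the absolute coefficients sum to at most $\prod_u\sum_s(|x_s|+|y_s|)^{\deg u}\le C$, since all degrees are at least two. Thus
\[
\E\sum_{i,j}B_{ij}^4\le C\Big(\frac{n^2}{K^2}+\frac nK\sum_{i,s}(Y_k)_{is}^4\Big)=o_p(nm),
\]
by Lemma \ref{deloc} and $K\to\infty$.

For fixed $\eta>0$, the entries of $B$ that exceed $\eta$ in absolute value have sum of squares at most $\eta^{-2}\sum B_{ij}^4=o_p(nm)$. So $mY_k\Pi Y_l$ is the sum of a matrix with entries bounded by $\eta$ and a matrix with squared Frobenius norm $o_p(nm)$. Since $nm=Km^2$, we obtain $\|Y_k\Pi Y_l\|_\star\le\eta+o_p(1)$. As $\eta$ is arbitrary, the lemma follows. \QEDA

\end{document}
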